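# Static potential functions make greedy Sarsa(λ) Bayes-optimal up to a constant factor in deterministic reversible navigation

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic question in multi-task reinforcement learning is which shaping potential maximizes the online return of a given learner on a new task. In this article, we answer it up to a constant factor for navigation domains, in which tasks share a start state and known deterministic, reversible, unit-cost dynamics, and differ in a hidden goal. The learner is tabular, undiscounted, greedy Sarsa(λ) with replacing traces, any learning rate in (0, 1] and any λ in (0, 1). For every such domain we construct, in polynomial time, one potential under which the learner's expected cost over any number of episodes is within a constant factor of that of the Bayes-optimal agent. The factor depends only on λ. If the goal distribution is known only through $k$ source tasks, the factor is $O(1+n\sqrt{\log(2A)/k})$ for $n$ states and $A$ actions, and no method improves on $\Omega(n/\sqrt k)$ in the worst case. In contrast, the mean or maximum of the tasks' optimal values can lose a factor $\Omega(n)$. Our potentials have polynomial bit length, but may be exponentially large, and the analysis assumes exact arithmetic.

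**Keywords** Multi-task reinforcement learning · Potential-based shaping · Bayes-optimal exploration · Eligibility traces · Minimum latency

## 1 Introduction

A robot that has often been sent to find an object in a building should get better at it. It should try likely places first, give up on them at the right moment and, once it has found the object, remember a short way there. The best such behavior is that of a *Bayes-optimal* agent, which knows the distribution over tasks and plans over its whole history.

*Potential-based shaping* [16] is a much simpler means of transfer. The agent keeps an ordinary temporal-difference (TD) learner and carries just one number per state–action pair between tasks. Snel and Whiteson [18, Eq. 6] define the optimal potential as the one that maximizes this learner's expected online return. Seeing no efficient way to compute it, they propose three averages of value functions as substitutes, and find that the best choice varies with the domain and the learning parameters. This leaves two questions open. Can a provably near-optimal potential be found? And how much is lost by using a potential at all, rather than a Bayes-optimal agent?

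This article answers both questions for deterministic, reversible navigation with a hidden goal. For greedy Sarsa(λ), only a constant factor is lost, and a potential that achieves this can be computed efficiently. The guarantee holds in each individual domain and for every learning rate, and one potential serves all numbers of episodes.

The main observation is that, from a suitable initial table, TD updates implement a *queue*. The learner repeats its earlier actions in their original order, and the initial value of an untried action determines exactly where it joins that order. A static table can therefore store a whole sequence of ever wider searches. When the goal is found, the eligibility traces replace the search by a direct route. The resulting potential encodes *when an action should first be tried*, and does not estimate any task's values.

Section 2 fixes the learner and the setting. Section 3 constructs the potential, and Sect. 4 learns it from source tasks. Section 5 shows that value-based potentials and fixed policies fall short, and gives a more limited result without reversibility. Sections 6 and 7 discuss related work and limitations. The analysis of the TD dynamics is in the Appendix.

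## 2 Background

### 2.1 Reinforcement learning

We write $e=(x,a)$ for a state–action pair. The learner is undiscounted, greedy Sarsa(λ) with replacing traces [17], with learning rate $\alpha\in(0,1]$ and $\lambda\in[0,1)$. It keeps a table $Q$ and traces $z$, and clears the traces at the start of each episode. After executing $e$ and receiving reward $r$, it selects a pair $e'$ that maximizes $Q$ in the new state, and performs

$$z\leftarrow\lambda z,\qquad z(e)\leftarrow1,\qquad Q\leftarrow Q+\alpha\,[\,r+Q(e')-Q(e)\,]\,z .$$

If the episode has ended, $Q(e')$ is read as zero. For $\lambda=0$ this coincides with greedy Q-learning on trajectories without self-transitions. Our upper bounds hold under any tie-breaking rule.

### 2.2 Shaping

A potential $\Phi$ assigns a real number to each pair. The shaped learner starts from a zero table, receives the extra reward $\Phi(e')-\Phi(e)$, and acts greedily on its table plus $\Phi$. This is equivalent to running the unshaped learner from $Q=\Phi$ [23, 24]. Like [18], we use this equivalence throughout.

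### 2.3 Problem setting

A *navigation domain* has $n\ge2$ states, all reachable from a start state $x_0$, with at most $A$ actions each. Transitions are deterministic and *reversible*: if some action leads from $x$ to $y$, then some action leads from $y$ to $x$. A task is a goal state $m\neq x_0$, drawn from an arbitrary distribution $D$ and hidden from the agent. Each step has reward $-1$. An episode ends on arrival at $m$, and the next one starts at $x_0$ with the same goal.

Let $C_N(\Phi)$ be the expected number of steps that the shaped learner takes in its first $N$ episodes. Its online return is $-C_N(\Phi)$. Let $\mathrm{OPT}_N$ be the least expected number of steps of *any* agent that knows the dynamics and $D$.

A *search walk* $\omega$ starts at $x_0$ and visits every state. Let $\tau_\omega(x)$ be the time of its first visit to $x$, and let $\mathrm{dist}(x)$ be the distance from $x_0$ to $x$. Define

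$$\Lambda=\min_\omega \mathrm E\,\tau_\omega(m),\qquad \Delta=\mathrm E\,\mathrm{dist}(m),$$

so that $\Lambda\ge\Delta\ge1$. A deterministic agent follows the same walk in all tasks until it meets the goal, and can use a shortest path afterwards. Randomization does not help. Hence

$$\mathrm{OPT}_N=\Lambda+(N-1)\Delta. \tag{1}$$

## 3 Potential functions for multi-task navigation

In what follows, $c$ denotes absolute constants and $c_\lambda$ denotes constants that depend only on λ.

**Theorem 1** *Let $\lambda\in(0,1)$ and $\alpha,\varepsilon\in(0,1]$. Every navigation domain has a potential $\Phi$ such that, for all $N\ge1$,*

$$C_N(\Phi)\le \frac c\varepsilon\,\Lambda+c_\lambda+(1+\varepsilon)(N-1)\Delta. \tag{2}$$

*For fixed λ and rational data, $\Phi$ can be computed in polynomial time. For $\lambda=0$ the same holds with $N=1$.*

By (1), $C_N(\Phi)\le(c/\varepsilon+c_\lambda)\,\mathrm{OPT}_N$, and the ratio is at most $1+\varepsilon$ in the limit of large $N$. Since no potential beats $\mathrm{OPT}_N$, the same ratios hold against the optimal potential.

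Exact optimization is NP-hard. For uniform $D$, some potential has $C_1=n/2$ if and only if there is a Hamiltonian path from $x_0$. If such a path exists, the potential that is $0$ on its actions and $-1$ elsewhere follows it.

We prove Theorem 1 in two steps. We first identify behavior that a potential can produce, and then optimize over it.

### 3.1 Storing a search in a potential

**Definition 1** (*Ordered tree*) An ordered tree is a spanning tree rooted at $x_0$, together with a numbering of the states by ranks $0,\dots,n-1$ in which parents precede their children.

**Theorem 2** *For each $\lambda\in[0,1)$ there is an integer $\ell$ with the following property. For every $\alpha\in(0,1]$ and every ordered tree in a navigation domain, there is a potential such that, in every task $m$:*

1. *the first episode has at most $\max\{8\,\mathrm{rank}(m),\ell\}$ steps;*
2. *if $\lambda>0$, every later episode follows the tree path from $x_0$ to $m$.*

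*For fixed rational λ and rational α, the potential can be computed in polynomial time.*

*Proof* See the Appendix.

The idea is easiest to see for $\lambda=0$. Let $a_u$ be the value of the pair used at step $u$. The update changes that value to $(1-\alpha)a_u+\alpha(a_{u+1}-1)$. If $a_u$ decreases with $u$, then so do the updated values, and the used pairs keep their order. Untried pairs can be given initial values inside the gaps of this order. We use this to make the learner tour nested subtrees of doubling size. For $\lambda>0$ the table is no longer sorted, and most of the proof consists in controlling the gaps.

**Corollary 1** *For every search walk $\omega$ there is a potential under which, in every task $m$, the first episode has at most $\max\{8\tau_\omega(m),\ell\}$ steps.*

*Proof* Rank the states by first visit, and make each a child of the state from which it was first entered. Then $\mathrm{rank}(m)\le\tau_\omega(m)$. □

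### 3.2 Choosing the tree

The tree in Corollary 1 may be very deep, which makes later episodes expensive. We need small ranks and small depths at once. The construction adapts the idea behind shallow-light trees [3, 11] to a tree that grows in stages and never changes a parent.

**Lemma 1** *Let $\omega$ be a search walk, let $\varepsilon\in(0,1]$, and let $1\le K_r\le L_r$ be integers for $r=1,\dots,R$. Let $r(x)$ be the least $r$ with $\tau_\omega(x)\le L_r$ and $\mathrm{dist}(x)\le K_r$, or $R+1$ if there is none. One can construct in polynomial time an ordered tree with*

$$\mathrm{rank}(x)\le\frac3\varepsilon\sum_{r\le r(x)}L_r+n\,\mathbf 1[r(x)>R],\qquad \mathrm{depth}(x)\le\mathrm{dist}(x)+2\varepsilon\sum_{r\le r(x)}K_r,$$

*where both sums are restricted to $r\le R$.*

*Proof* We grow the tree from $x_0$ and rank states in order of addition. Call $\mathrm{depth}-\mathrm{dist}$ the *excess* of a state. To add $x$ *directly*, take a shortest path from $x_0$ to $x$ and attach the part after its last state in the current tree. The added states inherit the excess of that state.

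In stage $r$, cut positions $1,\dots,L_r$ of $\omega$ into segments of $\lfloor\varepsilon K_r\rfloor+1$ positions, the last possibly shorter. Keep the segments that contain a state with $\mathrm{dist}\le K_r$, and add one such state from each directly. There are at most $L_r/(\varepsilon K_r)+1$ segments, so this adds at most $L_r/\varepsilon+K_r$ states.

Next, add the remaining states of the kept segments by breadth-first search from the current tree, using only edges within those segments. This adds at most $L_r$ states. Each is joined to the previous tree by at most $\varepsilon K_r$ edges, and each edge raises the excess by at most two.

Stage $r$ thus adds at most $3L_r/\varepsilon$ states and raises the maximum excess by at most $2\varepsilon K_r$. After it, the tree contains every $x$ with $r(x)\le r$. After stage $R$, add all remaining states directly. □

### 3.3 Proof of Theorem 1

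Fix a search walk $\omega$ and put $R=\lceil\log_2n\rceil$. Let $L_r$ be the least integer with $\Pr(\tau_\omega(m)>L_r)\le2^{-r}$, and define $K_r$ in the same way from $\mathrm{dist}(m)$. Then $1\le K_r\le L_r$, and $\Pr(r(m)\ge r)\le4\cdot2^{-r}$ for $r\le R+1$.

If $L_r>j$, then $2^{-r}<\Pr(\tau_\omega(m)>j)$. Therefore

$$\sum_r2^{-r}L_r=\sum_{j\ge0}\ \sum_{r:L_r>j}2^{-r}\le2\,\mathrm E\,\tau_\omega(m),$$

and likewise for $K_r$. It follows that

$$\mathrm E\sum_{r\le r(m)}L_r\le8\,\mathrm E\,\tau_\omega(m),\qquad \mathrm E\sum_{r\le r(m)}K_r\le8\Delta. \tag{3}$$

Lemma 1, applied with $\varepsilon/16$, gives a tree with

$$\mathrm E\,\mathrm{rank}(m)\le\frac{384}\varepsilon\,\mathrm E\,\tau_\omega(m)+2,\qquad \mathrm E\,\mathrm{depth}(m)\le(1+\varepsilon)\Delta .$$

Theorem 2 now yields (2) whenever $\mathrm E\,\tau_\omega(m)=O(\Lambda)$.

To find such a walk we use the result of Blum et al. [5]: in a finite metric space with a given start, a tour minimizing the sum of arrival times can be approximated within a constant factor in polynomial time. Apply it to $\lfloor n^3D(x)\rfloor+1$ coincident copies of each state $x$. Some optimal search walk has at most $n^2$ steps, so this rounding adds at most $1\le\Lambda$ to the optimum divided by $n^3$. □

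## 4 Learning the potential from source tasks

We now suppose that the dynamics are known, but that $D$ is seen only through the goals of $k$ independent source tasks.

**Theorem 3** *Let $\lambda\in(0,1)$ and $\alpha,\varepsilon\in(0,1]$. There is a procedure, polynomial-time in the sense of Theorem 1, that maps the dynamics and $k\ge1$ source goals to a potential $\Phi$ such that, in every navigation domain and for all $N$,*

$$\mathrm E\,C_N(\Phi)\le\frac c\varepsilon\left(\Lambda+n\sqrt{\frac{\Lambda\ln(2A)}k}\right)+c_\lambda+(1+\varepsilon)(N-1)\Delta .$$

*Proof* For $k=1$, apply Theorem 2 to a breadth-first tree. Otherwise split the sample in two. At the price of a change in $c$, we may assume that each half has $k$ goals. Put $\beta=\ln(2A)/k$.

*The walk.* Garg [9] gives a polynomial-time 2-approximation for the cheapest tree that contains a given root and at least a given number of vertices. Attach $n$ zero-cost leaves for each point of the first sample, and ask for $jn+1$ vertices. For each $j\le k$, this gives a subtree containing $x_0$ and at least $j$ sample points, with at most twice the least possible number of edges.

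For each power of two $s<n$, consider those of these trees that have at most $2s$ edges, together with the trivial tree. Let $S_s$ be the one covering the most sample points. For the first power of two $s\ge n$, let $S_s$ be a spanning tree. Let $\omega$ concatenate the depth-first tours of $S_1,S_2,S_4,\dots$, and let $q_s$ be the mass outside $S_1\cup\dots\cup S_s$. Then

$$\mathrm E_m\,\tau_\omega(m)\le4+8\sum_{s<n}s\,q_s .$$

Let $\tau^*$ be the time at which an optimal search walk finds $m$. Its first $s$ steps span a tree with at most $s$ edges. So the expected fraction of the sample that $S_s$ misses is at most $\Pr(\tau^*>s)$.

A rooted subtree with at most $2s$ edges is determined by its tour, so there are at most $(2A)^{4s}$ of them. If a fixed subtree misses mass $q$ and $Y$ sample points, then $\mathrm E\exp(kq/2-Y)\le1$. By Jensen's inequality, the maximum of $kq/2-Y$ over these subtrees has expectation at most $4s\ln(2A)$. Thus

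$$\mathrm E\,q_s\le2\Pr(\tau^*>s)+8s\beta .$$

We claim that $\mathrm E\,q_s\le2\Pr(\tau^*>s)+12\sqrt{\Lambda\beta}$. Put $s^*=\sqrt{\Lambda/\beta}$. For $s\le s^*$ the claim is immediate. If $s>s^*\ge1$, use $q_s\le q_{s'}$ for the power of two $s'\in(s^*/2,s^*]$, together with $\Pr(\tau^*>s')\le\Lambda/s'$. If $s^*<1$, then $\Lambda\beta>1$ and the claim is trivial.

Since $\sum_s s\Pr(\tau^*>s)\le2\Lambda$, we obtain $\mathrm E\,\tau_\omega(m)=O(\Lambda+n\sqrt{\Lambda\beta})$.

*The thresholds.* Condition on $\omega$. Put $R=\lfloor\log_2k\rfloor+1$ and $j_r=2^{R-r}$. Let $L_r$ and $K_r$ be the $j_r$-th largest values of $\tau_\omega$ and of $\mathrm{dist}$ on the second sample.

Add the target goal $m$ to this sample and condition on the resulting multiset of $k+1$ points. By exchangeability,

$$\Pr(r(m)\ge r)\le\frac{4j_r}{k+1}\quad(r\le R),\qquad \Pr(r(m)>R)\le\frac2{k+1}.$$

Moreover, $L_r$ is at most the $j_r$-th largest value $L'_r$ among all $k+1$ points, and $\sum_rj_rL'_r$ is at most twice the sum of all $k+1$ values. The same holds for $K_r$. Hence (3) remains valid. Lemma 1 and Theorem 2 finish the proof, with an extra term $O(n/k)$ that the stated bound absorbs. □

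Thus $O(n^2\log(2A))$ source tasks suffice for a constant factor. Up to the logarithm, no form of transfer needs fewer in the worst case.

**Theorem 4** *Let $n\ge2$ and $k\ge1$. For every procedure that maps the dynamics and $k$ source tasks to an arbitrary agent, there is a navigation domain with $n$ states and $\Lambda\le3$ on which the first episode has expected length $\Omega(n/\sqrt k)$.*

*Proof* Take a star centered at $x_0$ and put $s=\lceil\sqrt{2k}\,\rceil$. If $s>(n-2)/2$, then $n/\sqrt k=O(1)$ and any point mass will do. Otherwise, give one fixed leaf mass $1-1/s$. Give mass $1/s^2$ to each leaf in a uniformly random set of $s$ other leaves. Then $\Lambda\le3$.

With probability $(1-s^{-2})^k/s\ge1/(2s)$, the target goal is in the random set and differs from every source goal. Given this event and the source goals, it is uniform on at least $(n-2)/2$ leaves. The expected cost is therefore at least $(n-2)/(4s)$, and some fixed set attains this average. □

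## 5 Comparisons and an extension

### 5.1 Value-based potentials and fixed policies

Call a potential *value-based* if $\Phi(e)$ is one and the same function, for all $e$, of the distribution of $Q_m^*(e)$ under $m\sim D$. Examples are the average optimal value [18, 21], the maximum [1], and any quantile.

**Theorem 5**

1. *For each $n\ge5$ there is a two-task navigation domain with $\Lambda=4$ on which every value-based potential has $C_1\ge(n-4)/2$, for all α and λ, when ties are broken uniformly at random.*
2. *For each odd $n=2h+1\ge3$ there is a two-task navigation domain with $\Lambda=2h$ on which every stationary, possibly stochastic, cross-task policy needs at least $2h^2$ steps in expectation.*

*Proof* (1) Join $x_0$ to goal $m_1$ by $n-4$ internally disjoint paths of length two, and to goal $m_2$ by one such path. Make the goals equally likely. Each action at $x_0$ has optimal value $-2$ in one task and $-4$ in the other, so all receive the same potential. Untried actions keep their initial values, so each first use is uniform among them. In task $m_2$, the learner therefore either has infinite expected cost or first tries $(n-4)/2$ wrong actions on average. Each costs at least two steps.

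(2) Take a path with $x_0$ in the middle and equally likely goals at its ends. A policy of finite cost induces an irreducible birth–death chain, with edge conductances $w_i$. The expected time to cross edge $i$ from left to right is $1+2\sum_{j<i}w_j/w_i$, and symmetrically in the other direction. The cost is thus at least $\sum(w_j/w_i+w_i/w_j)\ge2h^2$, where $i$ ranges over the right half and $j$ over the left half. □

Part 2 shows that Theorem 1 depends on the TD updates. No fixed policy, including the optimal cross-task policy of [18, Sect. 3.5], has a comparable guarantee.

### 5.2 Irreversible dynamics

For a single deadline and a small learning rate, reversibility is unnecessary and shaping is exactly optimal.

**Theorem 6** *Consider the setting of Sect. 2.3 without reversibility. Let $\lambda=0$, $t\ge1$ and $\alpha<1/(16t^2)$. Some potential makes the probability of reaching the goal within $t$ steps equal to the maximum over all agents.*

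*Proof* The maximum is attained by a fixed walk of at most $t$ steps without self-transitions. Let it end at $y$ and contain $f(e)$ copies of pair $e$. Mark the last pair that it uses at each state, and set $\Phi(e)=\alpha\,(f(e)-\tfrac12\mathbf 1[e\text{ marked}])$.

Run the learner without a goal. For $t$ steps we have $|Q|\le2\alpha t$, so each TD error is within $4\alpha t$ of $-1$. Hence $Q(e)/\alpha$ differs by less than $1/4$ from the number of unused copies of $e$, minus $\tfrac12$ if $e$ is marked. The learner therefore takes an unused copy whenever one is available. At each state, it takes the final copy of the marked pair last.

We finish with the last-exit argument of [22]. By counting arrivals and departures, the learner can first run out of copies only at $y$, after using all copies that enter $y$. At that moment, every other state has equally many unused incoming and outgoing copies. If any copy is unused, we can therefore follow marked pairs with unused copies. These lead to $y$, a contradiction. So the learner visits the same states as the walk, in the same number of steps. □

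## 6 Related work

### 6.1 Potential-based shaping

Ng et al. [16] introduced potential-based shaping. Koenig and Simmons [12] showed that, in deterministic goal-directed tasks, initialization can decide between polynomial and exponential search time. Gupta et al. [10] bound regret when the shaping term approximates the optimal value of the current task. Lidayan et al. [15] show that potentials over histories preserve Bayes-optimality. Our question is the converse in spirit: whether a potential over state–action pairs can bring a simple learner close to it.

### 6.2 Multi-task reinforcement learning

Cross-task potentials and initializations are usually derived from value functions [1, 13, 18, 21, 27]. Theorem 5 applies to those that treat each pair's optimal values separately. Guarantees for transfer include PAC-type exploration bounds [1, 6] and additive bounds for learned history-dependent policies [20]. Such policies are also the aim of methods like VariBAD [26]. Finn and Levine [8] show that initializing a sufficiently deep network lets gradient descent approximate other learning algorithms. We know of no earlier constant-factor comparison between a standard tabular TD learner and the Bayes-optimal agent that holds for all navigation domains.

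### 6.3 Graph search

Computing $\Lambda$ is the minimum latency problem, and concatenating tours of geometrically growing trees is standard there [5, 14]. Ordered trees are the expanding searches of [2]. Rotor-router walks, which take the least recently used exit, settle into Euler tours [4, 25], and they inspired our queue. Real-time search with unfavorable heuristics and tie-breaking can revisit states many times [19], while purpose-built algorithms can exploit predicted distances [7]. What is new in Theorem 2 is that an initial table alone makes bootstrapped updates, with any learning rate and with traces, execute a prescribed growing sequence of tours and then keep the route they found.

## 7 Discussion and future work

In navigation domains, restricting transfer to a potential costs only a constant factor, whereas restricting the potential to a statistic of optimal values can cost a factor of order $n$. Our potential depends on α and λ, in line with the experiments of [18], but the behavior that it encodes does not depend on α.

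The restrictions matter. We have not optimized the constants, which are large. The construction uses very small gaps and, for $\lambda>0$, an exponentially large negative offset. It is therefore a result about what shaping can achieve, and would need further work to become a practical method. We prove nothing about random exploration, discounting, function approximation, or stochastic or task-dependent dynamics.

Two questions seem most pressing. The first is whether one-step Q-learning admits a constant factor beyond the first episode. The second is whether a search can be stored in a potential in a way that tolerates noise.

## Appendix: Proof of Theorem 2

Put

$$\kappa=\frac\alpha{1-\lambda},\qquad \nu=\max\{\lambda,\tfrac12\},\qquad \xi=\nu^{1/200},$$

and read $0^0$ as $1$. We take $\ell$ even and large. Since $\alpha\le\kappa\le1/(1-\lambda)$, each requirement on $\ell$ below depends only on λ. We also use the weights

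$$\sigma_0=1-\alpha,\qquad\sigma_i=\alpha(1-\lambda)\lambda^{i-1}\quad(i\ge1).$$

They sum to one, and satisfy $\sigma_0+\sigma_1\ge1-\lambda$ and $\sum_{i>j}\sigma_i=\alpha\lambda^j$.

### The itinerary

Fix one action for each direction of each tree edge. *Round* $r=0,1,\dots$ is the depth-first tour of the states of rank at most $2^{r-1}\ell$, with children taken in order of rank. We stop after the first round that covers all states. Each round uses distinct pairs and is a subsequence of the next. Round $r$ has $2^r\ell$ steps, except that the last round may be shorter.

Concatenate the rounds as $e_\ell,e_{\ell+1},\dots,e_T$. Time starts at $\ell$, so round $r$ starts at time $2^r\ell$. A state first covered in round $r\ge1$ has rank above $2^{r-2}\ell$ and is reached within $2^{r+1}\ell$ steps. Part 1 therefore follows if the learner follows this itinerary until it meets the goal.

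Call $e_t$ *new* if it has not occurred earlier, and *old* otherwise. Let $2\ell-1\le t<T$. Then step $t+1$ belongs to a round $r\ge1$. Put $h=2^{r-1}\ell$, and suppose that before step $t+1$ this round has used $i$ old and $j$ new pairs. We have $0\le i,j\le h$ and $t+1=2h+i+j$. Define $p(t)=h+i$. Then

- $e_{p(t)},\dots,e_t$ list each pair used so far exactly once;
- $e_{t+1}$ is either new or equal to $e_{p(t)}$, and $p$ then stays constant or increases by one, respectively.

Moreover,

$$\frac{t+1}3\le p(t)\le\frac{2(t+1)}3. \tag{4}$$

A *block* is a maximal interval of times on which $p$ is constant.

### The forced run

We first apply the updates along the itinerary, without a goal and regardless of whether the choices are greedy. Let $Q_t$ be the table before update $t$, with $Q_\ell=\Phi_0$. Define

$$a_t=Q_t(e_t),\qquad b_t=Q_t(e_{t+1}),\qquad g_t=a_t-b_t,\qquad \zeta_t=b_t-a_{t+1}.$$

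The TD error at step $t$ is $-(1+g_t)$. For $t\ge2\ell-1$, define also

$$H_t=a_t-Q_t(e_{p(t)}),\qquad \eta_t=\alpha(1+g_t)\lambda^{t-p(t)}.$$

If $e_{t+1}$ is old, then $g_t=H_t$ and $\zeta_t=\eta_t$. If it is new, then $\zeta_t=0$. In that case $b_t=\Phi_0(e_{t+1})$ has not yet affected the run, so we are free to choose $g_t$.

Let θ solve $\ell\theta=\kappa(1+\theta)(1-\lambda^{\ell-1})$. For large $\ell$ we have $\kappa/(2\ell)\le\theta\le2\kappa/\ell$. Set $\Phi_0(e_\ell)=0$, and choose the initial value of each new pair $e_{t+1}$ so that

$$g_t=\theta\quad(t<2\ell-1),\qquad g_t=H_t/t\quad(t\ge2\ell-1).$$

Give pairs outside the itinerary a value below all values that occur in the run.

If $e_u$ is not reused at steps $u+1,\dots,t-1$, then

$$Q_t(e_u)=a_u-\alpha\sum_{j=u}^{t-1}\lambda^{j-u}(1+g_j). \tag{5}$$

If $u<t$ and $e_{u+1}$ is also not reused before step $t$, subtraction gives

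$$Q_t(e_u)-Q_t(e_{u+1})=\zeta_u+\sum_{i=0}^{t-u-1}\sigma_i\,g_{u+i}-\alpha\lambda^{t-u-1}. \tag{6}$$

These identities determine $H$. By (5) and the choice of θ, the first block starts with $H_{2\ell-1}=\theta$. At the first time $t$ of any other block, $H_t$ equals (6) with $u=p(t)-1$. When $t$ and $t+1$ lie in the same block,

$$H_{t+1}=H_t-g_t+\eta_t=(1-1/t)H_t+\eta_t. \tag{7}$$

### Bounds on the gaps

**Lemma 2** *For $\ell\le t<T$ we have $\kappa\xi^t\le g_t\le3\kappa/\ell$. Consequently,*

$$0\le\zeta_t,\eta_t\le2\kappa\nu^{(t-2)/3}. \tag{8}$$

*Proof* The bound (8) follows from the first claim, $3\kappa/\ell\le1$ and (4). The first claim holds for $t<2\ell-1$. Let $t\ge2\ell-1$, and assume it at all earlier times.

For the upper bound, let $M_t=\max\{H_{2\ell-1},\dots,H_t\}$, which bounds every $g_j$ with $j\le t$. At the start of a block other than the first, (6) has $u\ge t/3$. So (6)–(8) give $M_t\le M_{t-1}+\kappa\nu^{t/10}$ for $t\ge2\ell$. Summing these inequalities gives $M_t\le\theta+\kappa/\ell\le3\kappa/\ell$.

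For the lower bound, let $p=p(t)$, and let $t_0$ be the first time in the block of $t$. We have

$$H_{t_0}\ge\tfrac12(1-\lambda)\kappa\xi^p .$$

In the first block this holds because $H_{t_0}=\theta$ and $p=\ell$. In any other block, (6) gives $H_{t_0}\ge(1-\lambda)\kappa\xi^p-\kappa\nu^{t_0-p}$, where $t_0-p\ge p/2-1$ and $p\ge\ell$.

By (7), $H_t\ge H_{t_0}(t_0-1)/(t-1)\ge H_{t_0}/t$. Using (4), we conclude that

$$g_t\ge \frac{H_t}t\ge\frac{(1-\lambda)\kappa\,\xi^{2(t+1)/3}}{2t^2}\ge\kappa\xi^t. \qquad\square$$

A recently used pair has received only part of its eventual decrease. We must show that the values being selected do not fall faster than it does. For windows inside $[\ell,T)$, put $G(t,w)=g_{t-w+1}+\dots+g_t$.

**Lemma 3** *If $1\le w\le t/10$, then $G(t,w)\le\kappa(1-\nu^{w/2}-\xi^t)$.*

*Proof* We use induction on $t$, and distinguish three cases.

*Case 1: $w\le\ell/5$.* Lemma 2 gives $G(t,w)\le3\kappa w/\ell$. The function $1-\nu^{w/2}-\xi^\ell-3w/\ell$ is concave in $w$. For large $\ell$ it is positive at $w=1$ and at $w=\ell/5$, which proves the claim.

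*Case 2: $w>\ell/5$ and $w\ge t/100$.* Here $t>2\ell$. Put $p=p(t)$. Since $g_t\le H_t$, we have $b_t\ge Q_t(e_p)$. Hence $\sum_{j=p}^tg_j\le a_p-b_t\le a_p-Q_t(e_p)$, and (5) yields

$$\sum_{j=p}^t(1-\lambda^{j-p})\,g_j\le\kappa .$$

By (4), every $j$ in the window satisfies $j-p\ge t/5$. Keeping these terms and the term $j=p+1$, we get

$$(1-\nu^{t/5})\,G(t,w)\le\kappa\left(1-(1-\lambda)\xi^{2t/3+2}\right).$$

For large $\ell$, we have $(1-\lambda)\xi^{2t/3+2}\ge2\xi^t+\nu^{t/5}$. Thus $G(t,w)\le\kappa(1-2\xi^t)$. This suffices, since $\nu^{w/2}\le\xi^t$.

*Case 3: $\ell/5<w<t/100$.* Here $t>20\ell$. The window meets at most $w$ blocks, none of them the first. By (4), their values $u=p-1$ form an interval $U\subseteq[0.3t,0.7t]$.

Consider one such block, starting at $t_0$. By (7) and $g_j\le H_j$, its contribution to $G(t,w)$ is at most $H_{t_0}$ plus the sum of its terms $\eta_j$ with $j<t$. With $I=\lfloor t/5\rfloor$, (6) and Lemma 2 give

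$$H_{t_0}\le\sum_{i=0}^I\sigma_i\,g_{u+i}+\zeta_u+\kappa\nu^I .$$

Over all these blocks there are at most $3t$ error terms of the forms $\eta_j$, $\zeta_u$ and $\kappa\nu^I$. By (8), each is at most $2\kappa\nu^{t/10-1}$. Their total is thus at most $\kappa\nu^{t/20}$, and

$$G(t,w)\le\sum_{i=0}^I\sigma_i\,G(\max U+i,\,|U|)+\kappa\nu^{t/20}.$$

Each window on the right ends in $[0.3t,0.9t]$ and has length at most $w<t/100$. The induction hypothesis applies to it, and so

$$G(t,w)\le\kappa\left(1-\nu^{w/2}-\xi^{0.9t}+\nu^{t/20}\right)\le\kappa\left(1-\nu^{w/2}-\xi^t\right). \qquad\square$$

### The forced run is greedy

**Lemma 4** *For $\ell\le t<T$ and every $e\notin\{e_t,e_{t+1}\}$, we have $b_t>Q_t(e)$.*

*Proof* For pairs outside the itinerary this holds by construction. A pair first used after step $t+1$ has value $b_{t'}$ for some $t'>t$. This is below $b_t$, because $b_j-b_{j+1}=\zeta_j+g_{j+1}>0$.

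Otherwise, $e=e_u$ was last used at a step $u<t$. Put $w=t-u+1\ge2$.

*Case 1: $t<2\ell-1$.* Then $w<\ell$ and

$$b_t-Q_t(e_u)=\kappa(1+\theta)(1-\lambda^{w-1})-w\theta .$$

This expression is concave in $w$ and vanishes at $w=\ell$. At $w=2$ it equals $\alpha(1+\theta)-2\theta>0$. It is therefore positive for $2\le w<\ell$.

*Case 2: $t\ge2\ell-1$ and $w\le t/10$.* By (5), (8) and Lemma 3,

$$
\begin{aligned}
b_t-Q_t(e_u)&\ge\kappa(1-\lambda^{w-1})-G(t,w)-\sum_{j=u}^{t-1}\zeta_j\\
&\ge\kappa\left(\nu^{w/2}-\lambda^{w-1}+\xi^t-2t\,\nu^{(0.9t-2)/3}\right).
\end{aligned}
$$

This is positive for large $\ell$, since $w-1\ge w/2$.

*Case 3: $t\ge2\ell-1$ and $w>t/10$.* Put $p=p(t)$, and recall that $b_t\ge Q_t(e_p)$. If $u=p$, then $e_{t+1}$ is new and this inequality is strict. If $u>p$, then for each $p\le j<u$, (6) gives

$$Q_t(e_j)-Q_t(e_{j+1})\ge(1-\lambda)\kappa\xi^t-\kappa\nu^{t/10-1}>0 .$$

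Hence $Q_t(e_p)>Q_t(e_u)$. □

The pair $e_\ell$ has the strictly largest initial value, and $e_t$ and $e_{t+1}$ always belong to different states. By Lemma 4, the greedy learner follows the itinerary. Subtracting a constant from the table changes neither its choices nor its nonterminal TD errors. Part 1 therefore holds for $\Phi=\Phi_0-M$, whatever the constant $M$.

### Later episodes

Let $\lambda>0$, and let $B$ bound the absolute values of all entries in the forced run. Choose $M$ so that

$$\alpha(M-1-B)(1-\lambda)\lambda^T>2B+1 .$$

The TD error δ on reaching the goal is at least $M-1-B$. Two unequal traces differ by at least $(1-\lambda)\lambda^T$. So after the final update of the first episode,

$$z(e)>z(e')\quad\Longrightarrow\quad Q(e)>Q(e')+1. \tag{9}$$

Let $f_1,\dots,f_d$ be the pairs on the tree path to the goal. The first episode was a walk on the tree. Its last departure from the state of $f_i$ therefore used $f_i$, and these last departures occurred in the order $f_1,\dots,f_d$. By (9), each $f_i$ is now strictly greedy at its state.

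Put $Y_i=Q(f_i)+d-i+1$ for $i\le d$, and $Y_i=0$ for $i>d$. This sequence is nondecreasing, by (9) and because $Y_d=-(1-\alpha)\delta\le0$.

The next episode follows $f_1,\dots,f_d$. No state repeats, so its TD errors are $Y_{i+1}-Y_i$. It replaces $Y_i$ by

$$Y_i+\alpha\sum_{j\ge0}\lambda^j\,(Y_{i+j+1}-Y_{i+j})=\sum_{j\ge0}\sigma_j\,Y_{i+j}.$$

The new sequence is again nondecreasing. No $Q(f_i)$ decreases, and no other entry changes. By induction, all later episodes follow the same path, which proves part 2.

Finally, $T=O(n+\ell)$, and Lemma 2 allows $B=O(T)$. Each step of the forced run multiplies a common denominator of the entries by an integer of polynomial bit length, and $M$ also has polynomial bit length. The construction therefore runs in polynomial time. □
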